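# Normalize Last: A Short Proof of the RefineKV Attention-Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-context decoding becomes cheaper when clusters of the key–value (KV) cache are replaced by their means. Lian, Zhai and Liu (2026) bound the resulting attention-output error by a sum of cluster-wise risk scores, on which they base the method RefineKV. Their proof needs a regrouping lemma across clusters and an extremal inequality for softmax within each cluster. We show that neither is needed if exact and approximate weights are compared *before* normalization. Our proof uses only convexity of the exponential, the formula for tanh, and the triangle inequality. It gives the original bound under the same hypotheses and with the same constants, by way of a smaller bound that never exceeds the trivial one.

## 1 Introduction

A language model with full attention reads its whole KV cache for each generated token. One way to read less is to partition the cache into clusters and let each cluster act through its mean key and mean value (Hooper et al., 2025). To decide where this is safe, a decoder needs an error estimate that can be computed from cluster summaries.

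The main theoretical result of Lian et al. (2026, Eq. 4) is such an estimate. Their derivation, the only one we know of, splits the error into a part between clusters and a part within clusters. The first part is rearranged through a matrix of cluster-to-cluster effects. The second is controlled by maximizing the distance between a softmax and the uniform distribution. This raises a question: *does the bound need either step?*

We show that it needs neither. Both steps deal with the coupling that normalization creates between weights. Without normalization, the error in each token's weight can be bounded separately, and a single division finishes the argument. Section 3 states the result. Appendix A contains the entire proof, which relies on no cited result.

## 2 Motivation: From Normalized to Unnormalized Weights

Fix one attention head, a query $\boldsymbol q\in\mathbb R^d$, and a cache $\{(\boldsymbol k_i,\boldsymbol v_i)\}_{i=1}^N$ partitioned into nonempty clusters $C$. Let $\bar{\boldsymbol k}_C$ and $\bar{\boldsymbol v}_C$ be the mean key and mean value of $C$. Write $s_i=\boldsymbol q^\top\boldsymbol k_i/\sqrt d$ and $s_C=\boldsymbol q^\top\bar{\boldsymbol k}_C/\sqrt d$. The exact and approximate outputs are

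$$
\boldsymbol o=\frac{\sum_i e^{s_i}\boldsymbol v_i}{\sum_i e^{s_i}},
\qquad
\widehat{\boldsymbol o}=\sum_C\widehat p_C\,\bar{\boldsymbol v}_C,
\qquad\text{where}\quad
\widehat p_C=\frac{|C|e^{s_C}}{\sum_{C'}|C'|e^{s_{C'}}}.
\tag{1}
$$

For $i\in C$, let $x_i=s_i-s_C$. These residual logits average to zero in each cluster.

*Which weights should be compared?* Lian et al. compare the within-cluster softmax $e^{x_i}/\sum_{j\in C}e^{x_j}$ with $1/|C|$. Each such weight depends on all the logits in the cluster, and their tanh factor arises as the value of an optimization problem.

We compare $e^{x_i}$ with $1$. The same factor then comes from the formula $\tanh(x/2)=(e^x-1)/(e^x+1)$, which gives

$$
|e^x-1|=(e^x+1)\tanh(|x|/2).
\tag{2}
$$

The price is that $e^{x_i}+1$ can average to more than $2$. However, the excess is exactly the relative error in the cluster's unnormalized mass, and the target bound already has a term that pays for it.

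## 3 Bounding the Error: From Token Weights to Risk Score

### 3.1 The Attention-Error Bound

For each cluster, let $\delta_C$ be **any** number with $\delta_C\ge\max_{i\in C}|x_i|$. This covers the exact deviation and every computable bound $\delta_C^{\mathrm{bound}}$, including the box and ellipsoid bounds of Lian et al. Put

$$
V_C=\max_{i\in C}\|\boldsymbol v_i\|_2,\qquad
V_{\max}=\max_C V_C,\qquad
t_C=\tanh\frac{\delta_C}{2},\qquad
H=\sum_C\widehat p_C\cosh\delta_C .
$$

**Theorem 1.** *For every query, cache and partition, and every such choice of the $\delta_C$,*

$$
\begin{aligned}
\|\boldsymbol o-\widehat{\boldsymbol o}\|_2
&\le 2\sum_C\underbrace{\widehat p_C\,\frac{V_{\max}(\cosh\delta_C-1)+V_C\,t_C}{H}}_{\text{sharpened score }R'_C}\\
&\le 2\sum_C\underbrace{\widehat p_C\left(V_{\max}\frac{\cosh\delta_C-1}{H}+V_C\,t_C\right)}_{\text{RefineKV risk score }R_C}.
\end{aligned}
\tag{3}
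$$

The second line is Eq. 4 of Lian et al. The first line improves it by dividing the tanh term by $H\ge1$. Appendix A proves both at once.

### 3.2 Comparison with the Original Derivation

The table lists the steps of the original derivation and what becomes of each.

| Step in Lian et al. | In this proof |
|---|---|
| Split the error using exact within-cluster outputs and an auxiliary global output | Add and subtract $\widehat{\boldsymbol o}$, with no auxiliary outputs |
| Lemma A.1: regroup the mass error through a double sum over clusters | Not needed |
| Lemma A.2 and Jensen's inequality: bound each cluster's mass by convexity | Kept, and reproved in Eqs. 5 and 6 |
| Lemma A.3: bound the distance from softmax to uniform by a ratio estimate, a two-point extremal inequality and a maximization | Not needed, since Eq. 2 supplies the tanh |
| Pass from exact deviations to upper bounds by monotonicity | No separate step |

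### 3.3 Range and Mixed States

The sharpened score has a single normalizer. This has two consequences, checked in Appendix B and not used in the proof of Theorem 1.

**Range.** The error is trivially at most $2V_{\max}$. The original bound can approach $4V_{\max}$, and Lian et al. report that with box summaries it exceeds $2V_{\max}$ on over 99% of the heads they measure. The sharpened bound is always at most $2V_{\max}$.

**Mixed States.** Suppose the clusters in a set $S$ are expanded to their original tokens, giving the output $\widehat{\boldsymbol o}_S$. With $r_C=|C|e^{s_C}\big(V_{\max}(\cosh\delta_C-1)+V_Ct_C\big)$, we have

$$
\|\boldsymbol o-\widehat{\boldsymbol o}_S\|_2\le
\frac{2\sum_{C\notin S}r_C}{\sum_{C\in S}\sum_{i\in C}e^{s_i}+\sum_{C\notin S}|C|e^{s_C}\cosh\delta_C}.
\tag{4}
$$

The numbers $r_C$ do not depend on $S$. Lian et al. leave cheap re-scoring after expansion to future work. For the sharpened score, re-scoring updates one scalar and preserves the order of the remaining clusters.

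## 4 Related Works

**Error Analysis of Mean-Based Attention.** The original bound is due to Lian et al. (2026). We keep their mass factors $m_C$ and $M$, their estimate $1\le m_C\le\cosh\delta_C$, and their final replacement of $M$ by $H$. Nordenram and Dittmann (2026) write the error exactly as a Jensen term plus a covariance term. Nguyen et al. (2026, Proposition 4.4) bound per-cluster errors through logit and value variances.

**Unnormalized Weight Error.** The closest approach to ours is OpenAttention (Yu et al., 2026, Section 2.2), which already compares unnormalized weights. With $D_C=|C|^{-1}\sum_{i\in C}|e^{x_i}-1|$, it shows

$$
\|\boldsymbol o-\widehat{\boldsymbol o}\|_2\le\max_i\|\boldsymbol v_i-\boldsymbol o\|_2\sum_C\widehat p_CD_C,
$$

and then estimates $D_C$ under a Gaussian model. That right-hand side can grow exponentially with the deviations and does not involve the individual $V_C$, so it does not give Eq. 3. Our Eq. 8 is a variant of the elementary identity behind it. What we add is the worst-case estimate of $D_C$ in Eq. 7, whose two summands match the two terms of the risk score.

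**Classical Inequalities.** Bounding the exponential by its chord is the argument used by Hoeffding (1963). Eq. 2 is standard, and its consequence $|a-b|\le(a+b)\tanh(\varepsilon/2)$ for positive $a,b$ with $|\log(a/b)|\le\varepsilon$ is folklore in differential privacy. Lemma A.3 of Lian et al. is a special case of the sharp comparison between total variation and the Hilbert projective metric (Cohen and Fausti, 2023, Theorem 5.1). Citing that theorem would move the extremal argument elsewhere. Our proof does not use it.

## 5 Limitations and Future Work

**Loose deviation bounds.** The sharpened bound is within $2V_{\max}/H$ of the trivial one. It therefore says little when $H$ is large, as it is for the box summaries reported by Lian et al.

**Selection quality.** We ran no experiments. A smaller upper bound need not rank clusters better, and whether $R'_C$ improves decoding remains to be tested.

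## 6 Conclusion

The RefineKV bound follows from two scalar estimates per cluster and the triangle inequality. Normalizing last removes two of the three lemmas in the original derivation and gives a smaller bound with no extra work.

## References

- S. N. Cohen and E. Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413, 2023.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.
- C. Hooper et al. Multipole attention for efficient long context reasoning. arXiv:2506.13059, 2025.
- K. Lian, J. Zhai and A. Liu. RefineKV: Query-adaptive KV cache compression via attention-error bounds. arXiv:2611.28171, 2026.
- B. Nguyen, D. Tsaras, H. T. Nguyen, R. She, X. Fu and M. Yuan. SIEVE: Estimate-aware clustering in the query-induced space for sparse attention. arXiv:2612.40324, 2026.
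- K. Nordenram and A. Dittmann. ClusterAttention: A training-free speedup of bidirectional attention. arXiv:2608.26965, 2026.
- H. Yu et al. OpenAttention: One percent is enough with tail proxies. arXiv:2610.30951, 2026.

## A Derivation of Theorem 1

### A.1 Setup

Let $\mathbb E_C$ denote the uniform average over $i\in C$, so that $\mathbb E_C[x_i]=0$. Define

$$
m_C=\mathbb E_C[e^{x_i}],\qquad
M=\sum_C\widehat p_C\,m_C,\qquad
T=\sum_C\widehat p_C\,V_C\,t_C\le V_{\max}.
$$

### A.2 Two estimates within a cluster

On $[-\delta_C,\delta_C]$, the exponential lies above its tangent at $0$ and below its chord:

$$
1+x\le e^x\le\cosh\delta_C+\frac{\sinh\delta_C}{\delta_C}\,x,
\tag{5}
$$

where the slope is read as $1$ if $\delta_C=0$. Averaging over the cluster removes the linear terms, so

$$
1\le m_C\le\cosh\delta_C,\qquad\text{and hence}\qquad 1\le M\le H.
\tag{6}
$$

Next, $|e^{x_i}-1|=(e^{x_i}+1)\tanh(|x_i|/2)\le t_C(e^{x_i}+1)$. Averaging, and using $t_C\le1\le m_C$,

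$$
\mathbb E_C|e^{x_i}-1|\le t_C(m_C+1)\le 2t_C+(m_C-1).
\tag{7}
$$

### A.3 Summing over clusters

Substituting $e^{s_i}=e^{s_C}e^{x_i}$ in Eq. 1 gives $M\boldsymbol o=\sum_C\widehat p_C\,\mathbb E_C[e^{x_i}\boldsymbol v_i]$, while $\widehat{\boldsymbol o}=\sum_C\widehat p_C\,\mathbb E_C[\boldsymbol v_i]$. Therefore

$$
M(\boldsymbol o-\widehat{\boldsymbol o})
=\sum_C\widehat p_C\,\mathbb E_C\big[(e^{x_i}-1)\boldsymbol v_i\big]-(M-1)\,\widehat{\boldsymbol o}.
\tag{8}
$$

The triangle inequality, Eqs. 6 and 7, and $\|\widehat{\boldsymbol o}\|_2\le V_{\max}$ give

$$
M\|\boldsymbol o-\widehat{\boldsymbol o}\|_2
\le\sum_C\widehat p_CV_C\,(2t_C+m_C-1)+(M-1)V_{\max}
\le 2T+2(M-1)V_{\max}.
$$

Divide by $M$, and use $M\le H$ and $T\le V_{\max}$:

$$
\boxed{\;
\|\boldsymbol o-\widehat{\boldsymbol o}\|_2
\le 2V_{\max}-\frac{2(V_{\max}-T)}{M}
\le 2V_{\max}-\frac{2(V_{\max}-T)}{H}.
\;}
\tag{9}
$$

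Since $H-1=\sum_C\widehat p_C(\cosh\delta_C-1)$, the last expression equals $2\sum_CR'_C$. Finally, $R'_C\le R_C$ because $H\ge1$. ∎

## B Details for Section 3.3

**Range.** The last expression in Eq. 9 is at most $2V_{\max}$ because $T\le V_{\max}$. The original bound equals $2V_{\max}(1-1/H)+2T$. This tends to $4V_{\max}$ when all $V_C=V_{\max}$ and all $\delta_C\to\infty$.

**Mixed States.** The common denominator of the $\widehat p_C$ cancels in $R'_C$, so the first bound of Eq. 3 equals

$$
\frac{2\sum_C r_C}{\sum_C|C|e^{s_C}\cosh\delta_C}.
$$

Apply it to the partition in which every cluster of $S$ is split into singletons, each with deviation $0$. The approximate output of this partition is $\widehat{\boldsymbol o}_S$, and $V_{\max}$ is unchanged. A singleton $\{i\}$ contributes $0$ to the numerator and $e^{s_i}$ to the denominator, which gives Eq. 4. ∎
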